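# Weisfeiler–Leman Test beyond Adjacent Ranks: Odd Incidences Are Necessary and Sufficient on Cell Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Combinatorial Complex Weisfeiler–Leman test (CCWL) uses only incidences between consecutive ranks and leaves longer ones to be reached through chains. We ask which longer incidences color refinement actually recovers. On regular cell complexes the answer is a parity law: a set of rank pairs has the distinguishing power of all pairs if and only if it contains every pair of odd rank difference. Sufficiency follows from the Euler relation. For necessity, we construct for each odd pair two featureless complexes of convex polytopes that this pair separates in one round and that all other pairs together never separate. We also classify all systems defined by a set of rank differences, and show that no pair is redundant on general combinatorial complexes. Consequently, CCWL loses nothing on cell complexes of dimension two, is incomparable with hypergraph WL in dimension three, and cannot determine the number of vertices of a cell in dimension four.

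## I. Introduction

A cell of a complex can be described by the vertices it contains or by the cells on its boundary. Hypergraph networks use the first, set-type description, and cellular networks use the second, part–whole description. Combinatorial complexes [2] accommodate both and allow messages between any two ranks. An architecture must therefore choose which pairs of ranks communicate.

Weisfeiler–Leman (WL) refinements measure the effect of such choices. Chen et al. [1] define CCWL from four neighborhoods and study which of them are sufficient. All four are built from rank-adjacent incidences, on the ground that the other incidences arise as chains of these. This is true of the underlying poset. Color refinement, however, counts chains without seeing whether two of them end at the same cell. For example, a polyhedron receives the color of each vertex with a multiplicity proportional to the valence of that vertex in the polyhedron.

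This suggests a sufficiency problem in the opposite direction to that of [1]. *Which rank pairs must be present before adding further pairs stops helping?* Call the difference of two ranks their *gap*. Our contributions are the following.

- **Exact sufficiency criterion.** On regular cell complexes, the pairs of odd gap form the unique minimal sufficient system. On graded combinatorial complexes, all pairs are needed (Theorem 10 and Table I).
- **Complete gap hierarchy.** We compare any two systems defined by sets of gaps. On regular cell complexes of dimension at most $d$, they have exactly $\lceil 2^{d+1}/3\rceil$ different distinguishing powers.
- **Explicit blind spots.** We give three-dimensional complexes that hypergraph WL separates and CCWL does not. We also give CCWL-equivalent four-dimensional complexes whose top cells have seven and eight vertices, respectively.

**Table I.** Rank pairs that give the power of all incidences in dimension $d$.

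| Domain | Rank pairs | Number |
|---|---|---|
| Simplicial or cubical complexes | Gap one suffices | $d$ |
| Regular cell complexes | Exactly the odd gaps are needed | $\lfloor (d+1)^2/4\rfloor$ |
| Graded combinatorial complexes | All pairs are needed | $d(d+1)/2$ |

## II. Related Work

This section places the question among known sufficiency results and credits the tools used below.

### A. Expressive Power of Topological Neural Networks

Bodnar et al. [3], [4] show that boundary and upper adjacency match all four neighborhoods on simplicial and cell complexes. Choi et al. [5] study such reductions on graded posets. Chen et al. [1] keep lower and upper adjacency, under coverage and initialization assumptions. Baris [6] proves that refinement on the Hasse graph matches the four-neighborhood rule, with a sharp factor of two in the number of rounds. In all these results, the benchmark is itself rank-adjacent.

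Incidences that skip ranks are available in several architectures [2], [7], [8], and Eitan et al. [9] give covering obstructions for networks that may use them. Akbari et al. [10] gain power in another way, by coloring tuples of cells. To our knowledge, none of these works determines which rank pairs are redundant.

### B. Face Enumeration and Extension Constructions

Bayer and Billera [11] determine the linear relations among flag numbers of polytopes, using pyramids and bipyramids. Billera and Liu [12] prove that the algebra of flag functionals on Eulerian posets is free on the odd jumps. Buchstaber and Erokhovets [13] develop the corresponding algebra of face operators. These are the closest precedents for our parity law. Identity (2) below is the matrix form of their Euler relation, and we claim no novelty for it.

Their independence results concern linear combinations of chain counts. They do not give lower bounds for color refinement, which is nonlinear and moves both up and down in rank for arbitrarily many rounds. Those lower bounds are our main contribution. Their proof adapts the valuation construction of Hubička, Konečný and Nešetřil [14] and combines it with standard polynomial interpolation.

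## III. Preliminaries

We fix the classes of complexes and then attach a refinement to every set of rank pairs.

### A. Combinatorial Complexes

**Definition 1 (Graded Combinatorial Complex).** A combinatorial complex (CC) is a family of nonempty subsets of a finite set, called cells, that contains all singletons. It carries an order-preserving rank function $\mathrm{rk}$ that vanishes on singletons. It is *graded* if $\mathrm{rk}\,\tau=\mathrm{rk}\,\sigma+1$ whenever $\sigma\subsetneq\tau$ and no cell lies strictly between them. A graded CC is *cellular* if its inclusion poset is the face poset of a regular cell complex.

In a graded CC every inclusion is a chain of rank-adjacent incidences, and the family of cells determines the ranks. Our positive results hold for all finite regular cell complexes, whether or not cells are determined by their vertices. Our counterexamples are all graded CCs.

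We use three standard facts.

- **(F1)** For cells $\eta<\sigma$ of a regular cell complex, $\sum_{\eta\le\delta\le\sigma}(-1)^{\mathrm{rk}\,\delta}=0$ [15, Secs. 3.8 and 3.16].
- **(F2)** If every principal lower ideal of a finite poset is the poset of nonempty faces of a convex polytope, then the poset is the face poset of a regular cell complex [16].
- **(F3)** Two convex $j$-polytopes, $j\ge2$, with chosen simplex facets have a *connected sum*. It is a convex $j$-polytope whose proper faces are those of the summands, with the two chosen facets deleted and their proper faces identified [17, Sec. 3.2].

### B. Weisfeiler–Leman Test for an Incidence System

Throughout, complexes have dimension at most $d$, where $d\ge1$.

**Definition 2 ($E$-CCWL Test).** An *incidence system* is a set $E$ of pairs $(a,b)$ with $0\le a<b\le d$. Let $I_b(\sigma)$ be the set of $b$-cells comparable with $\sigma$. Start from $c^{(0)}=\mathrm{rk}$. In round $t+1$, an $a$-cell $\sigma$ injectively hashes $c^{(t)}(\sigma)$ together with the two multisets

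$$
\begin{aligned}
&\{\!\{c^{(t)}(\delta):\delta\in I_b(\sigma)\}\!\},\\
&\{\!\{(c^{(t)}(\tau),c^{(t)}(\delta)):\delta\in I_b(\sigma),\ \tau\in I_a(\delta)\setminus\{\sigma\}\}\!\}
\end{aligned}\tag{1}
$$

for each $b$ with $(a,b)\in E$ or $(b,a)\in E$. The test *distinguishes* two complexes if their color histograms differ in some round. A system $E$ *dominates* $E'$ on a class if it distinguishes every pair in the class that $E'$ distinguishes.

Write $\mathrm{Adj}$, $\mathrm{Odd}$ and $\mathrm{All}$ for the systems of pairs of gap one, odd gap and arbitrary gap. Taking $b=a-1$ in (1) gives boundary and lower adjacency. Taking $b=a+1$ gives co-boundary and upper adjacency. Thus $\mathrm{Adj}$-CCWL is the full CCWL test of [1].

**Definition 3 (Equitable Partition).** Consider a partition of the cells of $X\sqcup X'$ into classes of constant rank. It is *$E$-equitable* if, for all classes $A,B$ whose ranks form a pair of $E$ in either order, every cell of $A$ is comparable with the same number $n_{AB}$ of cells of $B$. It is *balanced* if each class has equally many cells in $X$ and in $X'$.

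**Lemma 4.** *If $X\sqcup X'$ has a balanced $E$-equitable partition, then $E$-CCWL does not distinguish $X$ and $X'$.*

*Proof.* In (1), a cell of $A$ sees $n_{AB}$ cells $\delta\in B$ and $n_{AB}(n_{BA'}-[A=A'])$ pairs $(\tau,\delta)\in A'\times B$. By induction, colors are constant on classes in every round. Balance then gives equal histograms. ∎

## IV. Methods

We first recover even incidences from odd ones. For the converse, we build cells whose face counts differ only in prescribed ranks and place them in complexes that reveal no other difference. The classification follows from these two parts.

### A. Sufficiency of Odd Incidences

Let $\overline E$ consist of $E$ and all pairs $(a,b)$ for which $E$ contains every odd-gap pair $(a',b')$ with $a\le a'<b'\le b$.

**Theorem 5.** *On regular cell complexes, round $2dt$ of $E$-CCWL refines round $t$ of $\overline E$-CCWL. In particular, $E$ dominates $\overline E$, and $\mathrm{Odd}$ dominates $\mathrm{All}$.*

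*Proof.* We work on the disjoint union of the complexes being compared. Let $Z_{ab}$ be the square matrix indexed by all cells whose $(\eta,\sigma)$ entry is $1$ if $\eta<\sigma$ have ranks $a,b$, and $0$ otherwise. Put

$$
O=\sum_{b-a\text{ odd}}Z_{ab},\qquad W=I+\sum_{b-a>0\text{ even}}Z_{ab}.
$$

By (F1), $(W-O)(W+O)=I$. The entries of even gap give $W^2-O^2=I$. Since $W-I$ is nilpotent, we may substitute it for $x$ in the formal identity $1+x=\sum_m\binom{1/2}{m}(2x+x^2)^m$. This yields

$$
W=\sum_{m\ge0}\binom{1/2}{m}O^{2m}.\tag{2}
$$

Hence each $Z_{ab}$ of even gap is a linear combination of products of at most $d$ matrices $Z_{a'b'}$ of odd gap, with $a\le a'<b'\le b$.

Let $\mathcal F_r$ be the space of real functions that are constant on the color classes of round $r$ of $E$-CCWL. These spaces increase with $r$ and are closed under pointwise products. For $(a,b)\in E$, the first multiset in (1) shows that $Z_{ab}$ and $Z_{ab}^{\top}$ map $\mathcal F_r$ into $\mathcal F_{r+1}$. By (2), for every $(a,b)\in\overline E$ they map $\mathcal F_r$ into $\mathcal F_{r+d}$.

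Suppose the indicators of the round-$t$ classes of $\overline E$-CCWL lie in $\mathcal F_{2dt}$, as they do for $t=0$. Let $A,B$ be such classes, of ranks $a,b$ that form a pair of $\overline E$. Let $M$ be $Z_{ab}$ or $Z_{ba}^{\top}$, as appropriate. As functions of the $a$-cell $\sigma$, the corresponding multiplicities in (1) are

$$
M\mathbf 1_B\qquad\text{and}\qquad M(\mathbf 1_B\cdot M^{\top}\mathbf 1_A)-\mathbf 1_A\cdot M\mathbf 1_B .
$$

Both lie in $\mathcal F_{2d(t+1)}$, which completes the induction. ∎

**Remark.** The proof allows any common initial features that determine the rank. In simplicial and cubical complexes, every interval of nonempty cells is Boolean, so $(b-a)!\,Z_{ab}=Z_{a,a+1}\cdots Z_{b-1,b}$. The same argument then shows that $\mathrm{Adj}$ dominates $\mathrm{All}$ on these classes.

### B. Cells with Prescribed Differences in Face Counts

The construction uses auxiliary marks, which will be erased at the end.

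**Definition 6 (Shape).** A *shape* $P$ is a graded CC whose vertex set $V(P)$ is itself a cell, and in which some cells are marked. Shapes are taken up to mark-preserving isomorphism. The rank of $P$ is the rank of $V(P)$. Each cell, together with the cells it contains, is a shape, called a *face* of $P$. We also count the empty shape $\varnothing$, of rank $-1$, as a face. A shape is *polytopal* if its cells are the vertex sets of the nonempty faces of a convex polytope.

Let $NP$ be the formal sum of the proper faces of $P$, including $\varnothing$. We use two operations.

- The *cone* $CP$ has a new vertex $v$ and the faces $F$ and $F\cup\{v\}$, for all faces $F$ of $P$.
- Let $P$ be nonempty and let $Q$ be an unmarked shape of positive rank. The proper faces of $P\oplus Q$ are the disjoint unions $F\cup F'$ of proper faces of $P$ and $Q$. Its top cell is the union of all of these, and its rank is $\mathrm{rk}\,P+\mathrm{rk}\,Q$.

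Surviving faces of $P$ keep their marks, and new cells are unmarked. On polytopes these operations are the pyramid and the free sum, so they preserve polytopality. All operators are extended linearly to integer combinations of shapes.

Let $H_m$ be the unmarked shape of rank one with $m\ge2$ vertices, and let $G_m$ be the unmarked $m$-gon. Listing proper faces gives

$$
\begin{aligned}
N(CP)&=P+(1+C)NP,\\
N(P\oplus H_m)&=(1+mC)NP,\\
N(P\oplus G_m)&=(1+mC+mC^2)NP.
\end{aligned}
$$

Define

$$
\begin{aligned}
SP&=2\,CP-(P\oplus H_2),\\
R_1P&=3(P\oplus H_2)-2(P\oplus H_3),\\
R_2P&=2(P\oplus G_3)-(P\oplus G_6).
\end{aligned}
$$

These operators raise the rank by $1$, $1$ and $2$. They satisfy $NSP=2P+NP$ and $NR_1P=NR_2P=NP$. Put $T_g=R_2^{(g-1)/2}S$ for odd $g\ge1$, and $T_g=R_1^{g-1}S$ for even $g\ge2$. Then $T_g$ raises the rank by $g$, and

$$
NT_gP=2P+NP.\tag{3}
$$

The only nonpolytopal ingredient is $H_3$. Thus, for odd $g$, the operator $T_g$ sends polytopal shapes to combinations of polytopal shapes.

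**Lemma 7.** *Let $0\le i<j$. In each case below there are shapes $P_0,P_1,P_2$ of rank $j$, with equally many vertices, such that*

$$
NP_s=NP_0+s\Phi\qquad(s=0,1,2),
$$

*where the rank-$i$ part of $\Phi$ is nonzero.*

*(a) $\Phi$ involves only rank $i$. The shapes are polytopal if $j-i$ is odd.*

*(b) For any given $i<k<j$ with $k-i$ and $j-k$ odd, $\Phi$ involves only ranks $i$ and $k$, and the shapes are polytopal.*

*Proof.* If $j=1$, let $P_s$ be a segment with $s$ marked endpoints. Now assume $j\ge2$.

Let $\Delta_i$ be the unmarked $i$-simplex, and let $\Delta_i^\bullet$ be the $i$-simplex with only its top cell marked. Then $Y=\Delta_i^\bullet-\Delta_i$ satisfies $NY=0$. In case (a), put $D=T_{j-i}Y$. In case (b), put $D=T_{j-k}T_{k-i}Y$. By (3), $\Phi=ND$ equals

$$
2Y\quad\text{in case (a)},\qquad 2T_{k-i}Y+2Y\quad\text{in case (b)}.
$$

So $\Phi$ has the required form.

Write $D$ as a sum of $\ell$ shapes minus a sum of $\ell'$ shapes, allowing repetitions. The coefficient of $\varnothing$ in $ND$ is $\ell-\ell'$, so $\ell=\ell'$. Let $\mathcal L_s$ be the list containing $s$ copies of each positive term and $2-s$ copies of each negative term. It has $2\ell$ entries, and

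$$
\sum_{Q\in\mathcal L_s}NQ=\sum_{Q\in\mathcal L_0}NQ+s\Phi.
$$

It remains to merge each list into a single shape while changing this sum by a term independent of $s$.

If polytopality is not required, take the disjoint union of the entries, delete their top cells, and add one new top cell. The correction is $-(2\ell-1)\varnothing$.

In the polytopal cases, every entry has a simplex facet containing no marked cell. Indeed, $\Delta_i$ and $\Delta_i^\bullet$ have one, which is $\varnothing$ when $i=0$. If $F$ is such a facet of $P$, then $CF$ is one for $CP$ and $P\oplus H_2$, and $C^2F$ is one for $P\oplus G_m$. Fix an unmarked simplicial $j$-polytope $B$ with at least $2\ell$ facets. Using (F3), attach the entries of $\mathcal L_s$ along these simplex facets to distinct facets of $B$. The correction is $NB-2\ell(2\Delta_{j-1}+N\Delta_{j-1})$.

Finally, the rank-zero part of $\Phi$ is $0$ or $2Y$. Its coefficients sum to zero, so the three shapes have equally many vertices. ∎

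### C. A Common Skeleton

Equal face counts do not yet imply WL equivalence, because a face also sees the cells above it. The next lemma makes that view depend only on the shape of the face.

**Lemma 8.** *Let $P_0,\dots,P_r$ be shapes of rank $j\ge1$, and let $\mathcal T$ be the set of their nonempty proper faces. Suppose that for some integer $w$, each member of $\mathcal T$ has at most $w$ vertices and each $P_s$ has more than $w$. Then there are $j$-dimensional graded CCs $X^0,\dots,X^r$, with marks, such that:*

1. *They have the same $(j-1)$-skeleton $K$, and the shapes of the cells of $K$ are exactly the members of $\mathcal T$.*
2. *They have the same number $m>0$ of $j$-cells, and every $j$-cell of $X^s$ has shape $P_s$.*
3. *In $X^s$, the number of cells of shape $\beta$ containing a given cell of shape $\alpha$ depends only on $\alpha,\beta,s$.*

*If all $P_s$ are polytopal, then all $X^s$ are cellular.*

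*Proof.* **Step 1: uniform extension counts.** Let $n=\max_s|V(P_s)|$. Let $\Omega$ be the set of pairs $(x,f)$ with $x\in[n]$ and $f:2^{[n]}\to\mathbb Z_3$, and put $\pi(x,f)=x$. For a nonempty $U\subseteq\Omega$ on which $\pi$ is injective, set

$$
\lambda(U)=\sum_{(x,f)\in U}f(\pi(U))\in\mathbb Z_3.
$$

For a shape $Q$ and a nonempty $J\subseteq V(Q)$, let $\lambda_Q(J)$ be $0$, $1$ or $2$ according as $J$ is not a cell, an unmarked cell or a marked cell. This function determines $Q$. An *embedding* of $Q$ is a map $\varphi:V(Q)\to\Omega$ such that $\pi\varphi$ is injective and $\lambda(\varphi J)=\lambda_Q(J)$ for all nonempty $J$. Its image is a *copy* of $Q$.

Let $Q$ have $v\le n$ vertices. Suppose $\varphi$ is given on a set $V_0$ of $u\ge0$ vertices and satisfies both conditions there. To extend it, first choose distinct unused first coordinates for the remaining vertices. Each of the $2^v-2^u$ sets $J\not\subseteq V_0$ then imposes one nontrivial affine equation on the values of the new functions $f$ at the argument $\pi\varphi(J)$. Different sets $J$ involve disjoint unknowns. The number of extensions is therefore

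$$
e(u,v)=\frac{(n-u)!}{(n-v)!}\;3^{(v-u)2^n-2^v+2^u}>0.
$$

In particular, every shape under consideration has a copy.

Now fix a copy $U$ of $\alpha$. An embedding of $\beta$ whose image contains $U$ consists of an injection $U\to V(\beta)$ carrying $\lambda$ to $\lambda_\beta$, together with an extension of its inverse. The number of such injections depends only on $\alpha$ and $\beta$, and each has $e(|V(\alpha)|,|V(\beta)|)$ extensions. Each copy of $\beta$ is the image of $|\mathrm{Aut}\,\beta|$ embeddings. Hence the number of copies of $\beta$ containing $U$ depends only on $\alpha$ and $\beta$.

**Step 2: equal numbers of top cells.** Let $M_s$ be the number of copies of $P_s$. Choose a prime $p>\max(n,2\prod_sM_s)$ and sets $A_s\subseteq\mathbb F_p$ with $|A_s|=2\prod_{s'\ne s}M_{s'}$.

A *lift* of a copy $U$ is the graph of a function $y:U\to\mathbb F_p$, viewed as a subset of $\Omega\times\mathbb F_p$. It is marked when $\lambda(U)=2$. Let $K$ consist of all lifts of all copies of members of $\mathcal T$. To obtain $X^s$, add those lifts of copies of $P_s$ for which $y=h\circ\pi$, where $h\in\mathbb F_p[x]$ has degree at most $w$ and its coefficient of $x^w$ lies in $A_s$. The vertex set is the union of all cells.

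Consider a cell lying over a copy $U$. Each of its nonempty proper subsets lies over some $U_0\subsetneq U$. If $U_0$ is a face of the copy, this subset belongs to $K$. Otherwise $\lambda(U_0)=0$, and the subset is not a cell. Thus each cell has the shape of its copy. This proves gradedness and property 1, and (F2) gives cellularity in the polytopal case.

Since $P_s$ has more than $w$ vertices, $y$ determines $h$. So $X^s$ has $M_sp^w|A_s|$ top cells. This number is independent of $s$, which proves property 2.

For property 3, only cells of $K$ need checking. Take one that lies over a copy $U$ with $u\le w$ points, and fix a larger copy $U'\supsetneq U$ of $\beta$. If $\beta\in\mathcal T$, the cell extends over $U'$ in $p^{|U'|-u}$ ways. If $\beta=P_s$, it extends in $|A_s|p^{w-u}$ ways: after the coefficient of $x^w$ is chosen, the other $w$ coefficients satisfy $u$ independent interpolation conditions. Together with Step 1, this proves property 3. ∎

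**Remark.** Both extension factors are at least two, so every boundary cell of a cell lies in a second cell of the same rank. Also, every cell of positive rank in a graded CC has at least two boundary cells. These complexes therefore satisfy the coverage conditions of [1].

### D. Classification of Incidence Systems

**Theorem 9.** *Let $0\le i<j\le d$.*

*(a) There are featureless $j$-dimensional graded CCs $X,X'$ such that, for every system $E$, the test $E$-CCWL distinguishes them if and only if $(i,j)\in E$. If $j-i$ is odd, they are cellular and every cell is polytopal.*

*(b) If $i<k<j$ with $k-i$ and $j-k$ odd, there are featureless $j$-dimensional cellular CCs that are distinguished whenever $(i,j)\in E$, and are not distinguished when $E$ contains neither $(i,j)$ nor $(k,j)$.*

*In both cases one round suffices when $(i,j)\in E$.*

*Proof.* Take $P_0,P_1,P_2$ from the corresponding case of Lemma 7. They have the same number $n$ of vertices, so Lemma 8 applies with $w=n-1$. For $\alpha\in\mathcal T$, let $K_\alpha$ be the set of cells of shape $\alpha$, and let $n_s(\alpha)$ be the coefficient of $\alpha$ in $NP_s$. By property 3 and double counting, each cell of $K_\alpha$ lies in exactly

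$$
\frac{m\,n_s(\alpha)}{|K_\alpha|}\tag{4}
$$

top cells of $X^s$. We now erase the marks from the input and keep the sets $K_\alpha$ only for the analysis.

Suppose $E$ omits $(i,j)$, and in case (b) also $(k,j)$. Partition $X^s\sqcup X^{s'}$ into one class for each $\alpha\in\mathcal T$ and one class of all $j$-cells. Properties 1 and 2 make this partition balanced. We check that it is $E$-equitable.

- For pairs $(a,b)$ with $b<j$, downward counts are determined by shapes. Upward counts are constant by property 3 and agree in the two complexes because $K$ is common.
- For $(a,j)\in E$, the rank-$a$ part of $\Phi$ vanishes. So for $\alpha$ of rank $a$, both the downward count $n_s(\alpha)$ and the upward count (4) are independent of $s$.

By Lemma 4, $E$-CCWL distinguishes no two of $X^0,X^1,X^2$.

Suppose instead that $(i,j)\in E$. After one round, the color of an $i$-cell $\eta$ determines $|I_j(\eta)|$. The histogram of $X^s$ thus determines

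$$
q(s)=\sum_{\mathrm{rk}\,\eta=i}|I_j(\eta)|^2=m^2\sum_{\mathrm{rk}\,\alpha=i}\frac{n_s(\alpha)^2}{|K_\alpha|}.
$$

Each $n_s(\alpha)$ is affine in $s$, and at least one of those in the sum is nonconstant. Hence $q$ is a quadratic with positive leading coefficient, and it is not constant on $\{0,1,2\}$. Choose $s,s'$ with $q(s)\ne q(s')$ and put $X=X^s$, $X'=X^{s'}$. This choice does not depend on $E$. ∎

For $\Gamma\subseteq\{1,\dots,d\}$, let $E_\Gamma$ be the system of all pairs with gap in $\Gamma$. Let $h(\Gamma)$ be the least odd positive integer outside $\Gamma$, and put

$$
\overline\Gamma=\Gamma\cup\{g\in\{1,\dots,d\}: g<h(\Gamma)\}.
$$

**Theorem 10.** *In dimension at most $d$, the following hold.*

1. *On graded CCs, $E$ dominates $E'$ if and only if $E'\subseteq E$.*
2. *On regular cell complexes, $E$ dominates $\mathrm{All}$ if and only if $\mathrm{Odd}\subseteq E$. In particular, CCWL has the power of all incidences if and only if $d\le2$.*
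3. *On regular cell complexes, $E_\Gamma$ dominates $E_{\Gamma'}$ if and only if $\Gamma'\subseteq\overline\Gamma$. These systems have exactly $\lceil2^{d+1}/3\rceil$ different distinguishing powers.*

*Proof.* A system dominates each of its subsets, so part 1 follows from Theorem 9(a). Part 2 combines Theorems 5 and 9(a) with the fact that $\mathrm{Adj}=\mathrm{Odd}$ exactly when $d\le2$.

For part 3, Theorem 5 shows that $E_\Gamma$ dominates $E_{\overline\Gamma}$. Conversely, let $g\in\Gamma'\setminus\overline\Gamma$. If $g$ is odd, apply Theorem 9(a) to $(0,g)$. If $g$ is even, then $h(\Gamma)<g$, and we apply Theorem 9(b) with $i=0$, $k=g-h(\Gamma)$ and $j=g$. Either way, the resulting pair is distinguished by $E_{\Gamma'}$ and not by $E_\Gamma$.

The different powers therefore correspond to the sets with $\Gamma=\overline\Gamma$. One is the full set. For each odd $h\le d$ there are $2^{d-h}$ others, which contain $1,\dots,h-1$ and omit $h$. The total is $1+\sum_{h\le d,\ h\text{ odd}}2^{d-h}=\lceil2^{d+1}/3\rceil$. ∎

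## V. Example Analysis

Two cases show what CCWL misses in the lowest possible dimensions. Both are verified by hand.

### A. Set-Type and Part–Whole Refinement

A cellular CC is also a hypergraph, whose hyperedges are its cells of positive rank. Hypergraph WL [18] is color refinement on the node–hyperedge incidence graph.

**Corollary 11.** *On cellular CCs of dimension at most two, CCWL is strictly stronger than hypergraph WL. In dimension at most $d$, for any $d\ge3$, the two tests are incomparable.*

*Proof.* Hypergraph WL is dominated by the system of pairs $(0,b)$. For $d=2$, Theorem 5 shows that CCWL dominates this system. Theorem 9(a) for $(1,2)$ gives a two-dimensional pair that CCWL distinguishes and hypergraph WL does not. It remains to give a three-dimensional pair with the opposite property.

A rhombic dodecahedron has $12$ faces, $24$ edges, $8$ trivalent corners and $6$ tetravalent corners. Take $M=168\cdot17$ such solids, indexed by $(r,c)\in\{0,\dots,167\}\times\mathbb Z_{17}$. In each solid, match the $14$ corners with the *slopes* $s=0,\dots,13$. For each slope $s$ and each $c$, cut the line $\{(r,c+sr):0\le r\le167\}$ into consecutive blocks of length $\ell_s\in\{6,7,8\}$. Within each block, identify the corners matched with $s$.

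Two solids in a common block satisfy $0<|r-r'|\le7$, so they determine its slope. Thus any two solids share at most one vertex, and the result is a cellular CC. We make two choices.

- In $X$, slopes $0,\dots,7$ get the trivalent corners and $\ell_s=8$. The other slopes get the tetravalent corners and $\ell_s=6$.
- In $X'$, all $\ell_s=7$. In solid $(r,c)$, the trivalent corners get the eight slopes with $(r+s)\bmod7\in\{0,1,2,3\}$. Each vertex then merges four trivalent and three tetravalent corners.

Both complexes have cell counts $(2M,24M,12M,M)$. Every vertex lies in $24$ edges, since

$$
8\cdot3=6\cdot4=4\cdot3+3\cdot4 .
$$

Every edge lies in two rhombi, and every rhombus lies in one solid. The rank partition is therefore balanced and $\mathrm{Adj}$-equitable, so CCWL fails by Lemma 4.

Every vertex also lies in $24$ rhombi. Counting the solids as well, its hypergraph degree is $54$ or $56$ in $X$, and $55$ in $X'$. Hypergraph WL separates the pair in one round. ∎

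### B. The Number of Vertices of a Cell

**Corollary 12.** *On regular cell complexes of dimension at most three, two rounds of CCWL determine the number of vertices of every cell. There are CCWL-equivalent four-dimensional cellular CCs with the same $3$-skeleton, such that all $4$-cells have seven vertices in one and eight in the other.*

*Proof.* A cell of rank one or two has as many vertices as boundary cells. Let $\sigma$ be a $3$-cell with $f$ boundary cells. It has $e=\frac12\sum_{\tau\in I_2(\sigma)}|I_1(\tau)|$ edges and $2+e-f$ vertices. Two rounds determine these numbers.

For the second claim, let $P_0$ be the cyclic $4$-polytope on seven vertices, and let $P_1$ be a stacked $4$-polytope on eight vertices. Both are simplicial, with face numbers $(7,21,28,14)$ and $(8,22,28,14)$. Apply Lemma 8 with no marks and $w=4$. There is one shape in each rank below four, and both polytopes have $14$ facets. By Lemma 8 and the double count (4), the rank partition is balanced and $\mathrm{Adj}$-equitable. Lemma 4 finishes the proof. ∎

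In both examples, boundary and co-boundary sizes depend only on rank, so the degree-aware initialization of [1] does not help. The induction in Lemma 4 also applies to any message-passing network on the four CCWL neighborhoods with these inputs. In particular, CCIN [1] and CW networks [4] fail on both pairs at every depth and for all weights.

## VI. Complexity Analysis

The odd system has $\lfloor(d+1)^2/4\rfloor$ rank pairs, and by Theorem 10 no smaller system suffices on regular cell complexes. To complete CCWL, one must add $(0,3)$ in dimension three, and both $(0,3)$ and $(1,4)$ in dimension four.

The simulation in Theorem 5 reads only the first multiset of (1). Consider the bipartite graph that joins comparable cells of opposite rank parity, with ranks as initial colors. Ordinary 1-WL on this graph therefore attains the power of all incidences. It sends two messages per odd incidence in each round, and uses at most $2d$ rounds for each round of $\mathrm{All}$-CCWL.

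The complexes of Lemma 8 are explicit, but their size is doubly exponential in the number of vertices of the input shapes. We have not tried to minimize them.

## VII. Conclusion

Chains of rank-adjacent incidences determine a graded complex, but color refinement along those chains does not recover its longer incidences. On regular cell complexes, the odd incidences supply the even ones, and each odd pair is indispensable even when all other pairs are present. The two-dimensional ring lifts used in the experiments of [1] thus lose nothing, while three-dimensional polyhedral complexes can.

Two questions remain open. Theorem 10 settles sufficiency for every system and compares all systems defined by gaps, but it does not compare two arbitrary insufficient systems on cell complexes. Our separating complexes also branch, and we do not know whether every odd pair remains necessary on closed manifolds or on boundaries of convex polytopes.
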